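# Limits on the step size of the restricted Gaussian oracle for semi-smooth potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Gaussian oracle (RGO) is the costly step of the proximal sampler. For potentials on $\mathbb R^d$ whose gradient is $\alpha$-Hölder with unit constant, Fan, Yuan and Chen implement it with $O(1)$ queries at step size $\tilde O(d^{-\alpha/(1+\alpha)})$, and ask whether this dimension dependence can be improved. We prove two lower bounds, as $d\to\infty$, for every randomized implementation with fixed total variation error below one.

First, for each $\alpha\in(0,1]$ there are explicit exponents $\gamma_1>\gamma_2>\cdots>0$, with $\gamma_1=\alpha/(1+\alpha)$, such that step size $d^{-\gamma}$ with $\gamma<\gamma_k$ requires $(\log d)^{2k-o(1)}$ queries. Polylogarithmic cost therefore forces a polynomially small step. Second, for each $\alpha\in(0,1)$, a constant step size requires
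$$\exp\Big(\big(\tfrac14-o(1)\big)\frac{(\log\log d)^2}{\log(1/\alpha)}\Big)$$
queries, whereas $O(1)$ queries suffice at $\alpha=0$.

Both bounds hold even if a query returns derivatives of all orders. They concern potentials that need not be convex, although the RGO targets in our examples have condition number $1+o(1)$. For convex potentials we obtain a weaker hierarchy. We do not prove matching upper bounds.

## 1 Introduction

The proximal sampler (Lee et al., 2021) reduces sampling from $\nu\propto\exp(-f)$ to repeated calls of an RGO, which samples from $\exp(-f(x)-\|x-y\|^2/2\eta)$. Its iteration bounds scale as $1/\eta$ (Chen et al., 2022). Its dimension dependence is thus decided by the largest step size $\eta$ at which the RGO is cheap.

Fan et al. (2023) treat this question for semi-smooth potentials, which satisfy
$$\|\nabla f(x)-\nabla f(x')\|\le L_\alpha\|x-x'\|^\alpha\qquad\text{for all }x,x'\in\mathbb R^d. \tag{1}$$
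In terms of the normalized step size $s=\eta L_\alpha^{2/(1+\alpha)}$, their RGO has constant cost at $s=\tilde O(d^{-\alpha/(1+\alpha)})$. One of their closing questions is whether another RGO has a better dependence on $d$.

There is reason to hope that the dimension can be removed when $\alpha<1$. It is absent at $\alpha=0$. Moreover, for $\alpha<1$, condition (1) makes $f$ much flatter at the scale of a Gaussian sample than a Lipschitz gradient does. We show that the dimension cannot be removed for any $\alpha>0$, even at polylogarithmic cost.

**Contribution.** After rescaling to $\eta=1$, a displacement of length $r$ changes the gradient by at most $\omega(r)=s^{(1+\alpha)/2}r^\alpha$. The step size of Fan et al. is the one for which $\omega(\sqrt d)\approx1$. Our main result, Theorem 1, concerns the whole orbit
$$\sqrt d,\quad\omega(\sqrt d),\quad\omega(\omega(\sqrt d)),\quad\dots$$
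Each further iterate that remains polynomially large multiplies the lower bound by $(\log d)^{2-o(1)}$. This gives the thresholds
$$\gamma_k=\frac{\alpha^k}{(1+\alpha)(1+\alpha+\dots+\alpha^{k-1})},\qquad k\ge1. \tag{2}$$
For $\alpha<1$ and constant $s$, the theorem applies with order $\log\log d$ iterates. To our knowledge, this yields the first super-polylogarithmic RGO lower bound for $\alpha<1$. We also treat convex and composite potentials. Table 1 collects the bounds.

*Table 1: Query complexity of one RGO call at constant accuracy. The potential need not be convex unless stated.*

| Assumption | Step size $s$ | Queries | Source |
|---|---|---|---|
| $\alpha\in[0,1]$ | $\tilde O(d^{-\alpha/(1+\alpha)})$ | $O(1)$, given a stationary point | Fan et al. (2023) |
| $\alpha=1$, convex | $1$ | $\exp((\log d)^{1/2+o(1)})$ | Zou and Wang (2026) |
| $\alpha\in(0,1]$ | $d^{-\gamma}$, $\gamma<\gamma_k$ | $\ge(\log d)^{2k-o(1)}$ | Proposition 1 |
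| $\alpha\in(0,1)$ | $\ge\exp(-(\log d)^{3/4})$ | $\ge\exp(\Omega((\log\log d)^2))$ | Proposition 2 |
| $\alpha\in(0,1]$, convex | $d^{-\gamma}$, $0\le\gamma<\frac{1/k-1+\alpha}{1+\alpha}$ | $\ge(\log d)^{2k-o(1)}$ | Proposition 3 |

**Related works.** The RGO of Fan et al. builds on that of Gopi et al. (2022) for Lipschitz potentials. Chen et al. (2026) reach the same step size using gradients only. The preprint arXiv:2612.35381 determines the dimension-free value-query cost of a Lipschitz RGO.

For smooth, well-conditioned targets, Chewi et al. (2023) prove a lower bound of order $\log d$. OpenAI (2026) gives a sampler with $d^{o(1)}$ queries, which Guo et al. (2026) extend beyond log-concavity. Zhou and Suzuki (2026) prove the lower bound $\exp(\Omega((\log d)^{1/3}))$, and Zou and Wang (2026) show that the first-order complexity is $\exp((\log d)^{1/2+o(1)})$.

**Comparison to Zhou and Suzuki (2026) and Zou and Wang (2026).** These are the closest works, and our construction has their architecture. Zhou and Suzuki introduced the layers of Gaussian fields hidden behind smooth gates, the second-moment analysis of the target, and the principle that separated queries pay separately for earlier layers. They also describe an $\Omega(\log^2d)$ bound for a single layer. Zou and Wang test a layer with a linear combination of fields that is nearly invisible to near and far queries.

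Both papers take $\alpha=1$ and a constant step size, where their bounds are stronger than ours. Those bounds do not transfer to $\alpha<1$. A Lipschitz gradient may vary by order $\sqrt d$ over the typical set, while (1) allows only $d^{\alpha/2}$. This leaves room for only $O(\log\log d)$ layers. In both papers a layer doubles the cost, so a direct adaptation would give only a polylogarithmic bound.

We truncate the layers so that their amplitudes follow the orbit of $\omega$, and we make every layer multiply the cost by a power of $\log d$. For this, the test must be invisible to an unbounded number of query clusters at arbitrary intermediate distances, and each cluster may contain arbitrarily close queries. We achieve it by building a small amount of noise into the potential and using an annihilating polynomial, as in Prony's method. The noise is added by gluing Taylor polynomials, as in Whitney (1934), over the classical family of $d+1$ shifted grids (see Chan, 1998).

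**Organization.** Section 2 fixes the query model. Section 3 states the main theorem and constructs the hard potential. Section 4 derives the limits on the step size, and Section 5 treats composite potentials. Section 6 lists open questions. All proofs are in the appendices.

## 2 Background: the RGO and its query complexity

Let $f$ be bounded below and satisfy (1). An iteration of the proximal sampler draws $y\sim\mathcal N(x,\eta I)$ and then calls the RGO at $y$. Substituting $y+\sqrt\eta\,x$ for $x$ turns the RGO target into
$$\pi_f(dx)\propto\exp\big(-f(x)-\tfrac12\|x\|^2\big)\,dx,$$
where the rescaled $f$ satisfies (1) with constant $\theta=s^{(1+\alpha)/2}$. We work in these coordinates.

A query at $x$ returns $f(x)$ and all partial derivatives of $f$ that exist at $x$. An algorithm is any measurable, randomized, adaptive procedure, and its computation is free. Fix $\zeta\in(0,1)$. Let $Q_\alpha(d,s)$ be the infimum of the worst-case expected number of queries over algorithms whose output is within total variation distance $\zeta$ of $\pi_f$ for every admissible $f$. This quantity is nondecreasing in $s$.

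Theorem 3 of Fan et al. (2023) uses $O(1)$ function values in expectation when
$$s\le\big(49\,d^{\alpha/(1+\alpha)}(1+\log(1+12/\zeta))\big)^{-1},$$
given a stationary point of $f+\frac12\|\cdot\|^2$. In our examples the only stationary point is the origin, so supplying it does not help.

Throughout, $\Lambda=\log d$, $[n]=\{1,\dots,n\}$, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin.

## 3 A lower bound on the RGO for semi-smooth potentials

**Theorem 1.** *Let $\alpha,\theta\in(0,1]$. Let $m,J$ be positive integers with $\Lambda^{2/3}\le m\le\Lambda/\log\Lambda$. Set*
$$P=e^{5mJ},\qquad r_0=\sqrt d,\qquad r_j=\theta\,r_{j-1}^\alpha/P^3,$$
*and assume $r_J\ge P^3$. Let $\mathcal H$ be the class of $C^\infty$ functions that satisfy (1) with constant $\theta$, vanish unless $\sqrt d/4<\|x\|<3\sqrt d$, and have $\|\nabla^2f\|\le e^{-m}$ everywhere.*

*If $d\ge d_0(\zeta)$, then every algorithm that samples $\pi_f$ within total variation distance $\zeta$ for all $f\in\mathcal H$ has worst-case expected cost on $\mathcal H$ at least*
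$$\frac{1-\zeta}{2}\Big(\frac{m^2}{400\Lambda}\Big)^{2J}. \tag{3}$$

### 3.1 The hard potential

The construction and Lemmas 1–4 use only the following properties of the amplitudes:
$$r_0=\sqrt d,\qquad r_j\le r_{j-1}/P^3\quad(j\in[J]),\qquad r_J\ge P^3. \tag{4}$$
They hold in Theorem 1, because $r_J\ge1$ forces every $r_j\ge1$.

From now on $d$ exceeds an absolute constant, $C$ and $c_0$ are positive absolute constants, and $o(1)$ is uniform in all parameters. We write $\mathrm{poly}$ for a factor bounded by a fixed power of $\Lambda$. Any such factor is $e^{o(m)}$.

**Parameters.** Put $p=2\lceil90\Lambda/m\rceil$, $q=\lfloor m/(2p)\rfloor$ and $N=qm$. Then $p$ is even, and
$$pm\ge180\Lambda,\qquad p\ge180\log\Lambda,\qquad pq\le m/2,\qquad q\ge m^2/(400\Lambda).$$
By (4), $P\le d^{1/12}$. Hence $J,q,m\le\Lambda$ and $q^{2J}\le P$.

For each layer $j\in[J]$ define
$$w_j=e^{-3m}r_j,\qquad \ell_j=\sqrt d\,e^{-3m(J-j+1)},\qquad \delta_j=e^{-2m}\ell_j,\qquad \ell_{j,i}=e^{-p(i-1)}\ell_j\quad(i\in[q+1]).$$
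Also set $w_0=\sqrt d$. These quantities satisfy
$$w_j\ge P^2,\qquad 1\le\delta_j\le\ell_{j,i},\qquad \ell_{j,i}\ge e^{-m/2}\ell_j\ge\sqrt d\,e^{-4mJ}.$$

**Fields.** For $j\in[J]$ and $a=(i,k)\in[q]\times[m]$, let $S_{j,a}$ be independent smooth centered Gaussian fields with
$$\mathbb E\,S_{j,a}(x)S_{j,a}(x')=\exp\big(-k\|x-x'\|^2/\ell_{j,i}^2\big).$$
Let $T_j=\sum_aS_{j,a}$.

**Noisy rounding.** Put $h=d^{-15}$ and $\sigma=h^3$. For $b=0,\dots,d$, consider the open cubes of side $h$ centered at the points of $h(\mathbb Z^d+\frac b{d+1}\mathbf 1)$. We call these cubes *cells* and name each by its center $c$. The set $\mathcal C(x)$ of cells containing $x$ has at most $d+1$ elements.

Choose a smooth $\beta:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$. Require that $\beta(z)=1$ for $|z|\le\frac12-\frac1{2d+2}$ and that $|\beta^{(n)}|\le Cd^n$ for $n=1,2$. Put $\beta_c(x)=\prod_{i=1}^d\beta((x_i-c_i)/h)$.

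Each coordinate of $x$ is at distance less than $h/(2d+2)$ from a wall of at most one grid. There are $d$ coordinates and $d+1$ grids, so $\beta_c(x)=1$ for some $c$. Thus $\varphi_c=\beta_c/\sum_{c'}\beta_{c'}$ is a smooth partition of unity. The product and quotient rules give $\|\nabla^n\varphi_c\|\le(d^3/h)^n$ for $n\le2$.

For each field $u$ among the $S_{j,a}$ and $T_j$, define
$$Y^u_{c,\nu}=\partial^\nu u(c)+\sigma\xi^u_{c,\nu},\qquad \tilde u(x)=\sum_c\varphi_c(x)\sum_{|\nu|\le2}Y^u_{c,\nu}\frac{(x-c)^\nu}{\nu!}.$$
Here $\nu$ is a multi-index, and the $\xi$'s are independent standard normals, independent of the fields. In a neighborhood of $x$, the function $\tilde u$ is determined by the data $Y^u_{c,\nu}$ with $c\in\mathcal C(x)$.

**Gates.** Fix three smooth functions:

- $\psi_0:\mathbb R\to[0,1]$ equals $1$ on $[\frac12,2]$ and is supported in $(\frac14,3)$.
- $\psi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.
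- $\chi$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le\chi(z)\le\min(z,2)$ for $z\ge0$.

Define
$$G_0(x)=\psi_0\Big(\frac{\|x\|}{\sqrt d}\Big),\qquad G_j=G_{j-1}\prod_a\psi\Big(\frac{\tilde S_{j,a}-r_j}{w_j}\Big),$$
$$F_j=r_jw_{j-1}\,G_{j-1}\,\chi\Big(\frac{\tilde T_j}{w_{j-1}}\Big),\qquad f=-\sum_{j=1}^JF_j.$$
The gate $G_j$ vanishes outside the closed set $U_j$, where
$$U_0=\{\sqrt d/4\le\|x\|\le3\sqrt d\},\qquad U_j=U_{j-1}\cap\{|\tilde S_{j,a}-r_j|\le2w_j\text{ for all }a\}.$$

### 3.2 Properties of the hard potential

The first lemma controls the size and regularity of the potential.

**Lemma 1.** *There is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold.*

*(a) For each field $u$, we have $|u|\le d$ on $B(4\sqrt d)$, $|\tilde u-u|\le d^{-2}$ on $B(3\sqrt d)$, and $|\xi^u_{c,\nu}|\le d$ for all $c\in B(4\sqrt d)$.*

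*(b) With $K=e^{-m}P^3/(2J)$, we have $\|\nabla F_j\|\le Kr_j$ and $\|\nabla^2F_j\|\le Kr_j/r_{j-1}$ everywhere.*

The next lemma says that a true sample passes every gate.

**Lemma 2.** *With probability $1-o(1)$, $\pi_f(U_J)=1-o(1)$.*

Now run any randomized algorithm on $f$. Let $x_1,\dots,x_n$ be its queries followed by its output, where $n\le P$ is fixed. Entering $U_j$ at a new location requires many separated visits to $U_{j-1}$.

**Lemma 3.** *With probability $1-o(1)$, the following holds for all $j\in[J]$ and $t\le n$. Suppose that $x_t\in U_j$ and that no earlier query in $U_j$ is within distance $\Lambda\ell_j$ of $x_t$. Then there are $q^2$ earlier queries in $U_{j-1}$, all within distance $\Lambda\ell_j$ of $x_t$, whose pairwise distances exceed $\delta_j$.*

These costs multiply across layers.

**Lemma 4.** *Let $R_0=0$ and $R_j=e^m\ell_j/2$. On the event of Lemma 3, if $x_t\in U_j$, then at least $q^{2j}$ indices $t'\le t$ satisfy $\|x_{t'}-x_t\|\le R_j$.*

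**Sketch of proof for Theorem 1.** A query outside $U_j$ sees layer $j$ only through the sum $T_j$. Entering $U_j$ requires every summand to be close to $r_j$.

If an annulus around $x_t$ contains fewer than $q$ clusters of queries, we find a linear combination of the summands at $x_t$ that is almost uncorrelated with all observed derivatives. The noise makes a slight modification of it exactly independent of them. This combination is large on $U_j$, but it has Gaussian tails. Observed function values are removed by a change of measure whose cost is negligible against these tails.

Applying this to $q$ annuli gives Lemma 3. By Lemma 4, fewer than $q^{2J}$ points cannot reach $U_J$, which carries almost all of the target. The full proof is in Appendices A and B.

## 4 Limits on the step size for semi-smooth potentials

### 4.1 Polynomially small step size

**Proposition 1.** *Fix $\alpha\in(0,1]$, an integer $k\ge1$, and $0\le\gamma<\gamma_k$, with $\gamma_k$ as in (2). For $s\ge d^{-\gamma}$,*
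$$Q_\alpha(d,s)=\Omega\Big(\frac{(\log d)^{2k}}{(\log\log d)^{4k}}\Big).$$

Since $\gamma_1=\alpha/(1+\alpha)$, the exponent of Fan et al. is optimal among RGOs of cost $O((\log d)^A)$ with $A<2$. For general fixed $A$, an RGO of this cost must have $s\le d^{-\gamma_k+o(1)}$, where $k=\lfloor A/2\rfloor+1$. For smooth potentials, the thresholds are $\gamma_k=1/(2k)$.

### 4.2 Dimension-free step size

**Proposition 2.** *Fix $\alpha\in(0,1)$. For $s\ge\exp(-(\log d)^{3/4})$,*
$$Q_\alpha(d,s)\ge\exp\Big(\big(\tfrac14-o(1)\big)\frac{(\log\log d)^2}{\log(1/\alpha)}\Big).$$

For $\alpha=0$, a constant step size has constant cost. An arbitrarily small positive $\alpha$ already makes the cost super-polylogarithmic.

Decreasing the step does not avoid this factor in the usual analysis of the proximal sampler, which multiplies the worst-case RGO cost by $1/\eta$. Indeed, for every $s\le1$, the product $\max\{1,Q_\alpha(d,s)\}/s$ obeys the same lower bound.

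The targets $\pi_f$ with $f\in\mathcal H$ have condition number $1+o(1)$ and a known mode. Proposition 2 is therefore also a lower bound for every sampler, proximal or not, on strongly log-concave targets whose potential is $\frac12\|x\|^2$ plus an $\alpha$-semi-smooth term with unit constant.

### 4.3 Convex potentials

**Proposition 3.** *Fix $\alpha\in(0,1]$, an integer $k\ge1$, and $0\le\gamma<(1/k-1+\alpha)/(1+\alpha)$. For $s\ge d^{-\gamma}$, the bound of Proposition 1 holds even when $f$ is promised to be convex.*

The first threshold is again $\alpha/(1+\alpha)$. For $\alpha<1$ this hierarchy has finitely many steps, and we do not obtain a super-polylogarithmic bound.

## 5 RGO lower bounds for composite potentials

Fan et al. also consider sums $f=\sum_\iota f_\iota$ with finitely many terms, where $f_\iota$ is semi-smooth with exponent $\alpha_\iota\in[0,1]$ and constant $L_\iota$. After rescaling, the constants become $\theta_\iota=L_\iota\eta^{(1+\alpha_\iota)/2}$. Put
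$$\omega(r)=\max_\iota\theta_\iota r^{\alpha_\iota}.$$

**Theorem 2.** *Suppose all $\theta_\iota\le1$. Take $m,J,P$ as in Theorem 1, and set $r_0=\sqrt d$ and $r_j=\omega(r_{j-1})/P^3$. If $r_J\ge P^3$ and $d\ge d_0(\zeta)$, then an RGO with error $\zeta$ for this composite class has worst-case expected cost at least (3). This holds even if a query returns all derivatives of every component.*

For a fixed number of components, the step size in Theorem 5 of Fan et al. corresponds to $\omega(\sqrt d)\lesssim1$, up to logarithms. Theorem 2 with $J=1$ and $m=\lfloor\Lambda/\log\Lambda\rfloor$ shows that, when all $\theta_\iota\le1$, exceeding this range by a power of $d$ costs $(\log d)^{2-o(1)}$ queries.

## 6 Concluding remark

For every positive Hölder exponent, an RGO of polylogarithmic cost has a polynomially small step size. The exponent of Fan et al. is the first in an infinite sequence of barriers. Our bounds are asymptotic, and the constants are not optimized. Three questions remain.

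1. Can the step size $d^{-\gamma_{k+1}}$ be approached with $(\log d)^{2k+o(1)}$ queries?
2. Is the order $(\log\log d)^2$ in the exponent of Proposition 2 optimal?
3. For $\alpha<1$, does convexity of $f$ allow polylogarithmic cost at a constant step size?

## Appendix A. Proof of technical lemmas

### A.1 Proof of Lemma 1

We use the following consequence of Dudley's entropy bound and the Borell–TIS inequality. Consider a separable centered Gaussian process with standard deviations at most $\Delta$. Suppose that, for some $D\ge2$ and all $\epsilon\in(0,1]$, its index set is covered by $(D/\epsilon)^{4d}$ balls of radius $\epsilon\Delta$ in the canonical metric. Then its supremum in absolute value is at most $C\Delta\sqrt{d\log D}$ with probability at least $1-2e^{-d}$.

**The fields.** Let $u=S_{j,(i,k)}$ and $\lambda=\sqrt{2k}/\ell_{j,i}$. For $n\le3$, consider the process $\partial_{v_1}\cdots\partial_{v_n}u(x)$, indexed by $x\in B(4\sqrt d)$ and unit vectors $v_1,\dots,v_n$. Its standard deviation is at most $C\lambda^n$. Its increments have standard deviation at most
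$$C\lambda^n\Big(\lambda\|x-x'\|+\sum_l\|v_l-v_l'\|\Big).$$
The bound above therefore applies with $D=d^C$.

Take a union bound over the fields and sum over $a$. With probability $1-o(1)$, every $u\in\{S_{j,a},T_j\}$ satisfies
$$\sup_{B(4\sqrt d)}\|\nabla^nu\|\le\mathrm{poly}\cdot\sqrt d\,\big(e^{4mJ}/\sqrt d\big)^n,\qquad 0\le n\le3.$$
All these bounds are at most $d$. In addition, $\|\nabla u\|\le P/2$ and $\|\nabla^2u\|\le P^2/(2\sqrt d)$.

There are at most $e^{Cd\Lambda}$ noise variables with $c\in B(4\sqrt d)$. Each exceeds $d$ in absolute value with probability at most $2e^{-d^2/2}$. Let $\mathcal E$ be the event that the field bounds hold and that none of these variables exceeds $d$.

**The rounding.** Let $e_c$ be the noisy Taylor polynomial at $c$ minus $u$. On a cell meeting $B(3\sqrt d)$, for $n\le2$,
$$\|\nabla^ne_c\|\le d(\sqrt d\,h)^{3-n}+\sigma d^3\le2d^3h^{3-n}.$$
Since $\tilde u-u=\sum_c\varphi_ce_c$, the product rule gives
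$$\|\nabla^n(\tilde u-u)\|\le Cd^{10}h\le d^{-2}\qquad\text{on }B(3\sqrt d),\quad n\le2.$$
This proves (a). It also gives $\|\nabla\tilde u\|\le P$ and $\|\nabla^2\tilde u\|\le P^2/\sqrt d$ on that ball.

**The potential.** Write $w=w_{j-1}\le\sqrt d$, and note that $w_{j'}\ge w$ for $j'<j$. The function $F_j/(r_jw)$ is supported in $B(3\sqrt d)$ and is a product of at most $JN+2$ factors. One factor is bounded by $2$ and the others by $1$. Each has gradient at most $CP/w$ and Hessian at most $CP^2/w^2$. Hence
$$\|\nabla F_j\|\le\mathrm{poly}\cdot Pr_j,\qquad\|\nabla^2F_j\|\le\mathrm{poly}\cdot P^2r_j/w.$$
Part (b) follows from $w\ge e^{-3m}r_{j-1}$ and $P\ge e^{5m}$. ∎

### A.2 Proof of Lemma 2

Let $\mu=\mathcal N(0,I_d)$ and $S(x)=(S_{j,a}(x))_{j,a}$. For $v\in\mathbb R^{JN}$, put $\bar v_j=\sum_av_{j,a}$ and
$$\Psi(v)=\sum_{j}r_jw_{j-1}\,\chi(\bar v_j/w_{j-1})\prod_{j'<j}\prod_a\psi\big((v_{j',a}-r_{j'})/w_{j'}\big).$$
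Both $|\Psi|$ and $|f|$ are at most $2Jr_1\sqrt d=o(d)$.

The Lipschitz constant of $\Psi$ in the maximum norm is at most $\mathrm{poly}\cdot r_1\le\sqrt d$. The same is true when the $\bar v_j$ are treated as separate variables. On $\mathcal E$, it follows that
$$|f(x)+\Psi(S(x))|\le1/d\quad\text{on the shell }\Sigma=\{\sqrt d/2\le\|x\|\le2\sqrt d\}.$$

Define $\mathcal Z=\int e^{\Psi(S(x))}\mu(dx)$ and $\pi'=\mathcal Z^{-1}e^{\Psi(S)}\mu$. Since $\mu(\Sigma^c)\le e^{-c_0d}$, both $\pi_f$ and $\pi'$ give $\Sigma^c$ mass $o(1)$. On $\mathcal E$ they are therefore within total variation distance $o(1)$.

Let
$$A=\{v:|v_{j,a}-r_j|\le w_j/2\text{ for all }j,a\}.$$
On $\mathcal E$, every $x\in\Sigma$ with $S(x)\in A$ lies in $U_J$. It suffices to prove that $\pi'(S\notin A)\to0$ in probability.

**The normalizing constant.** Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^{JN}$. Put $z_*=\mathbb Ee^{\Psi(Z)}=\mathbb E\mathcal Z$, so that $z_*\ge e^{-o(d)}$.

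If $\|x-x'\|\ge\sqrt d/2$, each component of $S(x)$ has correlation at most $\exp(-e^{6m}/4)\le d^{-10}$ with the corresponding component of $S(x')$. We can thus couple the variables so that $S(x)=Z$ and
$$\|S(x')-Z'\|_\infty\le d^{-10}(\|Z\|_\infty+\|Z'\|_\infty).$$
Outside an event of probability $e^{-c_0d}$, this gives $|\Psi(S(x'))-\Psi(Z')|\le d^{-8}$. The pairs with $\|x-x'\|<\sqrt d/2$ have $\mu\otimes\mu$ measure at most $e^{-c_0d}$. Therefore
$$\mathbb E\mathcal Z^2\le e^{d^{-8}}z_*^2+e^{-c_0d+o(d)}=(1+o(1))z_*^2.$$
By Chebyshev's inequality, $\mathcal Z\ge z_*/2$ with probability $1-o(1)$.

**The mass outside $A$.** Put $E_j=Nr_j^2/2$. On $A$, all gate factors equal $1$ and $0\le\bar v_j\le2Nr_j\le w_{j-1}$. Hence $\Psi(v)=\sum_jr_j\bar v_j$ there. Shifting the Gaussian vector gives
$$z_*\ge e^{\sum_jE_j}\,\mathbb P\big(|Z_{j,a}|\le w_j/2\text{ for all }j,a\big)\ge\tfrac12e^{\sum_jE_j}.$$

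For every $v$ we have $e^{\Psi(v)}\le\prod_j(1+e^{r_j\bar v_j})$. A union bound over the layer at which $v$ leaves $A$, followed by the same shift, gives
$$\mathbb E\big[e^{\Psi(Z)}\mathbf 1_{Z\notin A}\big]\le2^Je^{\sum_jE_j}\sum_j\big(e^{-E_j}+2Ne^{-w_j^2/8}\big)=o(z_*).$$
The last step uses $r_j\ge w_j\ge P^2$. Thus $\mathbb E[\pi'(S\notin A)\mathbf 1_{\mathcal Z\ge z_*/2}]=o(1)$, and Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

Fix $j\in[J]$, $t\le n$ and $i\in[q]$. Write $\ell=\ell_{j,i}$ and
$$\mathcal A_i=\{x:2\Lambda\ell_{j,i+1}<\|x-x_t\|\le\Lambda\ell\}.$$
Scan the earlier queries in $U_{j-1}\cap\mathcal A_i$ in time order. Keep a query if its distance from each query already kept exceeds $\delta_j$. Call the kept points the *net*.

Let $\mathcal B$ be the event that $\mathcal E$ holds, $x_t$ satisfies the hypothesis of the lemma, and the net has fewer than $q$ points. We will prove
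$$\mathbb P(\mathcal B)\le2^nd^{50n}e^{-P^4/2}. \tag{5}$$
Since $n\le P$ and $\Lambda\le P$, the sum of these bounds over $j,t,i$ is $o(1)$. Points in different annuli are more than $\delta_j$ apart. The lemma then follows by taking $q$ net points from each of the $q$ annuli.

**Step 1: the information in a reply.** Condition on the algorithm's randomness and on all fields and noise variables outside layer $j$. The set $U_{j-1}$ is now fixed. There are three kinds of query $x$.

- If $x\notin U_{j-1}$, then $F_j,\dots,F_J$ vanish near $x$. The reply does not depend on layer $j$.
- If $x\in U_{j-1}\setminus U_j$, then $F_{j+1},\dots,F_J$ vanish near $x$. The reply is determined by the data of $T_j$ on $\mathcal C(x)$. We call this *type 1*.
- If $x\in U_j$, the reply is determined by the data of $T_j$ and of all $S_{j,a}$ on $\mathcal C(x)$. We call this *type 2*.

Fix $\tau\in\{1,2\}^{t-1}$ and define the *$\tau$-run* as follows. Whenever the query $x_{t'}$ lies in $U_{j-1}$, reveal the data for type $\tau_{t'}$ and compute the reply by the formula for that type. In particular, omit $F_{j+1},\dots,F_J$ when $\tau_{t'}=1$.

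For every realization, some $\tau$ records the actual types, and that run agrees with the real run through the choice of $x_t$. It suffices to bound the probability of $\mathcal B$ together with correctness of a fixed $\tau$ by $d^{50n}e^{-P^4/2}$.

**Step 2: removing the values.** At time $t'$ of the $\tau$-run, consider the cells whose $T_j$-data are revealed for the first time. Suppose there are $n'\ge1$ such cells. Replace their values $Y^{T_j}_{c,0}$ by their average $V_{t'}$ and $n'-1$ orthonormal contrasts. A contrast is a linear combination whose coefficient vector has unit length and sums to zero. This change of variables loses no information.

Call the contrasts and all other newly revealed data *ordinary observations*. Each has the form
$$O_o=\lambda_o(S)+\sigma\xi_o,$$
where the linear functional $\lambda_o$ of the layer-$j$ fields is determined by the past and $\xi_o$ is a fresh standard normal. The average $V_{t'}$ has fresh independent Gaussian noise of variance $\sigma^2/n'$. There are at most $n(N+1)(d+1)d^2\le d^4$ ordinary observations. On $\mathcal E$ we have $|\xi_o|\le d^2$ and $|V_{t'}|\le2d$.

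Let $\mathbb P'$ be the joint law of fields and observations in the experiment where every $V_{t'}$ is instead an independent standard Cauchy variable. On the event that all $|V_{t'}|\le2d$, the likelihood ratio of the $\tau$-run to this experiment is at most
$$\Big(\frac{\sqrt{d+1}}{\sigma\sqrt{2\pi}}\,\pi(1+4d^2)\Big)^n\le d^{50n}. \tag{6}$$

**Step 3: the test polynomial.** Let $\mathcal G$ be the event that the net has fewer than $q$ points and that every query assigned type 2 is farther than $\Lambda\ell_j$ from $x_t$. This event is determined by the observations. It holds on $\mathcal B$ when $\tau$ is correct. We work on $\mathcal G$.

Put $z(x)=\exp(-\|x-x_t\|^2/\ell^2)$, and let $z_1,\dots,z_{q'}$ be its values at the net points, where $q'<q$. Define $\Phi$ by
$$\Phi(0)=0,\qquad\Phi'(z)=(1-z)^{\lfloor m/2\rfloor}\prod_{l=1}^{q'}(z-z_l)^p.$$
Since $pq\le m/2$, we can write $\Phi(z)=\sum_{k=1}^mb_kz^k$. The derivative $\Phi'$ is nonnegative on $[0,1]$, and all its roots lie in $[0,1]$. For any $z_0\in[0,1]$ we have $\int_0^1\log|z-z_0|\,dz\ge-\log(2e)$. Expanding the product and applying Jensen's inequality gives
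$$\sum_k|b_k|\le2^m,\qquad\sum_kb_k=\int_0^1\Phi'(z)\,dz\ge(2e)^{-m}. \tag{7}$$

Set
$$H=\sum_kb_kS_{j,(i,k)}(x_t).$$
Let $\kappa_o$ be the covariance of $H$ and $\lambda_o(S)$ under the prior, computed with $x_t$, $(b_k)$ and $\lambda_o$ held fixed. We claim that
$$|\kappa_o|\le d^{-55}\qquad\text{for every ordinary observation.} \tag{8}$$

The covariance of $H$ with $T_j(x)$ is $\Phi(z(x))$. Its covariance with $S_{j,(i,k)}(x)$ is $b_kz(x)^k$, and its covariance with the other $S_{j,a}(x)$ is zero. All cell centers used by a query $x_{t'}$ lie in the ball of radius $\sqrt d\,h$ about that query. Let $x$ range over this ball.

*Far queries.* Suppose $\|x_{t'}-x_t\|>\Lambda\ell$. This case includes all queries of type 2. Then $\|x-x_t\|/\ell\ge\Lambda/2$. Each $z(x)^k$ and its first two derivatives are at most $Cme^{-\Lambda^2/8}$. By (7),
$$|\kappa_o|\le C\sqrt{d+1}\,2^mm\,e^{-\Lambda^2/8}\le d^{-55}.$$

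*Queries in $\mathcal A_i$.* Here $x$ is within $2\delta_j$ of a net point. The function $z$ is $1/\ell$-Lipschitz, so $|z(x)-z_l|\le2\delta_j/\ell\le e^{-m}$ for some $l$. Every linear factor of $\Phi'$ has absolute value at most $1$ on $[0,1]$. Hence $|\Phi'|$ and $|\Phi''|$ at $z(x)$ are at most $me^{-m(p-1)}$.

*Near queries.* The remaining case is $\|x_{t'}-x_t\|\le2\Lambda e^{-p}\ell$. Then $1-z(x)\le9\Lambda^2e^{-2p}\le e^{-p}$. Hence $|\Phi'|$ and $|\Phi''|$ at $z(x)$ are at most $me^{-p(\lfloor m/2\rfloor-1)}$.

In the last two cases, both bounds are at most $me^{-pm/3}\le md^{-60}$. Since $\ell\ge1$, we have $\|\nabla z\|\le1$ and $\|\nabla^2z\|\le2$. The gradient and Hessian of $\Phi\circ z$ are therefore at most $3md^{-60}$ throughout the ball.

These queries have type 1, so their ordinary observations are derivatives or contrasts of $T_j$. The estimate just obtained proves (8) for the derivatives. A contrast annihilates constants, so its covariance is at most $\sqrt{d+1}$ times the oscillation of $\Phi\circ z$ on the ball. This is also less than $d^{-55}$, which completes the proof of (8).

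**Step 4: a Gaussian variable that must be large.** Define
$$W=H-\sigma^{-2}\sum_o\kappa_o\big(O_o-\lambda_o(S)\big).$$

Under $\mathbb P'$, the likelihood of the fields given the observations is proportional to
$$\prod_o\exp\big(-(O_o-\lambda_o(S))^2/2\sigma^2\big).$$
The posterior is thus the same as if the realized functionals had been fixed in advance. In that fixed experiment, $W$ is centered Gaussian and $\operatorname{Cov}(W,O_o)=\kappa_o-\kappa_o=0$ for every $o$. So $W$ is independent of the observations in that experiment.

Consequently, under $\mathbb P'$ and given any observations in $\mathcal G$, the variable $W$ is centered Gaussian with variance
$$\sum_kb_k^2+\sigma^{-2}\sum_o\kappa_o^2\le2\cdot4^m.$$
It follows that
$$\mathbb P'\big(\mathcal G,\ W\ge2^{m+1}w_j\big)\le e^{-w_j^2}\le e^{-P^4/2}. \tag{9}$$

Now suppose that $\mathcal B$ occurs and $\tau$ is correct. Since $x_t\in U_j$, Lemma 1(a) gives $|S_{j,a}(x_t)-r_j|\le3w_j$ for all $a$. By (7) and $r_j=e^{3m}w_j$,
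$$H\ge r_j(2e)^{-m}-3\cdot2^mw_j=2^mw_j\big((e^2/4)^m-3\big)\ge3\cdot2^mw_j.$$
Moreover, $|W-H|\le\sigma^{-1}d^4d^{-55}d^2=d^{-4}$. Thus $W\ge2^{m+1}w_j$, and all $|V_{t'}|\le2d$.

Combining (6) and (9) and summing over $\tau$ proves (5). ∎

### A.4 Proof of Lemma 4

We use induction on $j$. For $j=0$, the index $t$ itself suffices.

Let $j\ge1$, $x_t\in U_j$ and $D=\Lambda\ell_j$. Starting from $x_t$, repeatedly move to an earlier query in $U_j$ within distance $D$, until this is no longer possible. We claim that there are $q^2$ points of $U_{j-1}$, with indices at most $t$, that lie within $(2q^2+1)D$ of $x_t$ and are pairwise more than $\delta_j$ apart.

If the chain stays within $2q^2D$ of $x_t$, apply Lemma 3 to its last point.

Otherwise, for each $l=0,\dots,q^2-1$, take the first chain point whose distance from $x_t$ is at least $2lD$. That distance is less than $(2l+1)D$. These points lie in $U_j\subset U_{j-1}$ and are pairwise at least $D>\delta_j$ apart. This proves the claim.

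Since $R_{j-1}\le\delta_j/2$, the balls of radius $R_{j-1}$ about these points are disjoint. By induction, each contains at least $q^{2(j-1)}$ of the points $x_1,\dots,x_t$, counted by index. All of these are within $(2q^2+2)\Lambda\ell_j\le R_j$ of $x_t$. ∎

## Appendix B. Proof of main results

### B.1 Proof of Theorem 1

On $\mathcal E$, Lemma 1(b) gives
$$\|\nabla F_j(x)-\nabla F_j(x')\|\le2Kr_j\min\Big\{1,\frac{\|x-x'\|}{r_{j-1}}\Big\}\le\frac{P^3r_j}{J\,r_{j-1}^\alpha}\|x-x'\|^\alpha. \tag{10}$$
The last coefficient equals $\theta/J$, so $f$ satisfies (1) with constant $\theta$. By (4), $\|\nabla^2f\|\le JK/P^3\le e^{-m}$. The support condition is enforced by $G_0$. Thus $f\in\mathcal H$ on $\mathcal E$.

Consider an algorithm with error at most $\zeta$ and expected cost at most $Q$ on $\mathcal H$. Put $n=q^{2J}-1$. Stop the algorithm if it attempts an $n$th query, returning an arbitrary point, and pad shorter runs with dummy queries. For each $f\in\mathcal H$, this changes the output with probability at most $Q/n$.

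By Lemma 2, the new output lies in $U_J$ with probability at least $1-\zeta-Q/n-o(1)$. By Lemmas 3 and 4, this probability is $o(1)$, because $n<q^{2J}$. Therefore
$$Q\ge(1-\zeta-o(1))(q^{2J}-1).$$
Since $q\ge m^2/(400\Lambda)\to\infty$, this implies (3). ∎

### B.2 Proof of Propositions 1 and 2

Let $a_J=1+\alpha+\dots+\alpha^{J-1}$. Solving the recursion shows that $r_J\ge P^3$ is equivalent to
$$\tfrac12\alpha^J\Lambda-a_J\log(1/\theta)\ge15mJ(1+a_J). \tag{11}$$
By monotonicity, it suffices to treat the smallest step size in each proposition.

For Proposition 1, take $J=k$ and $m=\lfloor\Lambda/\log\Lambda\rfloor$. We have $\log(1/\theta)=\gamma(1+\alpha)\Lambda/2$. The left side of (11) is then $\frac12(1+\alpha)a_k(\gamma_k-\gamma)\Lambda$, and the right side is $o(\Lambda)$. The bound (3) is $\Omega((\Lambda/\log^2\Lambda)^{2k})$.

For Proposition 2, take
$$m=\lceil\Lambda^{3/4}\rceil,\qquad J=\Big\lfloor\frac{\frac14\log\Lambda-2\log\log\Lambda}{\log(1/\alpha)}\Big\rfloor.$$
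Then $\alpha^J\Lambda\ge\Lambda^{3/4}\log^2\Lambda$. Since $a_J\le1/(1-\alpha)$ and $\log(1/\theta)\le\Lambda^{3/4}$, the other terms of (11) are $O_\alpha(\Lambda^{3/4}\log\Lambda)$. So (11) holds for large $d$. The bound (3) is at least
$$\frac{1-\zeta}2\Big(\frac{\Lambda^{1/2}}{400}\Big)^{2J}=\exp\big((1-o(1))J\log\Lambda\big),$$
which is the claim. ∎

### B.3 Proof of Proposition 3

Put $\theta=d^{-\gamma(1+\alpha)/2}$, $\epsilon=\theta d^{-(1-\alpha)/2}/14$ and $\rho=\sqrt{1+\epsilon}$. Apply Theorem 1 with Hölder exponent $1$, constant $\epsilon/2$, $J=k$ and $m=\lfloor\Lambda/\log\Lambda\rfloor$. Condition (11) holds for large $d$ because
$$k\big(1-\alpha+\gamma(1+\alpha)\big)<1.$$

For $g$ in the resulting class $\mathcal H$, define $f(x)=g(\rho x)+M(x)$. Here $M(x)=\epsilon\|x\|^2/2$ on $B(4\sqrt d)$, and outside that ball $M$ is its $C^1$ extension that is affine in $\|x\|$.

The Hessian of $g(\rho\,\cdot)$ has norm at most $\epsilon$ and is supported where $\nabla^2M=\epsilon I$. Hence $f$ is convex. Its gradient is $2\epsilon$-Lipschitz and bounded by $7\epsilon\sqrt d$. Consequently
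$$\|\nabla f(x)-\nabla f(x')\|\le14\epsilon\sqrt d\,\min\{1,\|x-x'\|/\sqrt d\}\le\theta\|x-x'\|^\alpha.$$

On $B(4\sqrt d)$, the density of $\pi_f$ is proportional to that of $X/\rho$, where $X\sim\pi_g$. Since $|g|\le5e^{-m}d$ and $\epsilon\le1/14$, Gaussian tail bounds show that both laws give mass $e^{-\Omega(d)}$ to the complement of this ball.

One query to $g$ simulates one query to $f$. An RGO for the convex class with error $\zeta$ therefore samples $\pi_g$ with error at most $(1+\zeta)/2$, at the same cost. Theorem 1 gives the claim. ∎

### B.4 Proof of Theorem 2

Since all $\theta_\iota\le1$, we have $\omega(r)\le\max\{1,r\}$. The assumption $r_J\ge P^3$ then implies (4), so Lemmas 1–4 apply.

For each $j$, choose an index $\iota(j)$ attaining the maximum in $\omega(r_{j-1})$, and set
$$f_\iota=-\sum_{j:\,\iota(j)=\iota}F_j.$$
Estimate (10), with exponent $\alpha_{\iota(j)}$, shows that $F_j$ is semi-smooth with constant $\theta_{\iota(j)}/J$. Each $f_\iota$ is therefore admissible on $\mathcal E$.

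The data described in Step 1 of Appendix A.3 determine every $F_j$ separately near the query. Lemma 3 thus remains valid when the components are revealed separately. The counting argument of Appendix B.1 now gives (3). ∎
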